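# Rolling-Covariance Spectral Projectors under a Smooth Scale-Mixture Null: the Dimension-Free Rate $W^{-1/3}$ at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the change in the rank-$r$ spectral projector of a rolling sample covariance between adjacent windows of width $W$, with no eigengap, no moment condition and no restriction on the dimension. The observations are i.i.d. scale mixtures $x=e^{g/2}y$. The law of $y$ is arbitrary, and the log-scale $g$ is required to have finite Fisher information $J$ given $y$. We prove that $\|\widehat P_t-\widehat P_{t-1}\|_F=O_{\mathbb P}(r^3\sqrt{1+J}\,W^{-1/3})$, with absolute constants. The exponent $1/3$ is attained with $r=1$ and $J$ fixed. Some condition on the law is necessary: for a finitely supported law in dimension $W+1$, the top eigenvector jumps with probability bounded away from zero.

The bound comes from a theorem on eigenvalue gaps. Take any fixed vectors $y_1,\dots,y_W$ spanning at least $r$ dimensions, and independent log-scales of average Fisher information at most $J$. Then the relative gap below the $r$-th eigenvalue of $\sum_i e^{g_i}y_iy_i^\top$ is at most $\delta$ with probability at most $Cr^{4/3}\sqrt{1+J}\,W^{2/3}\delta$. So at fixed $r$ and $J$, no choice of directions gives a typical gap below the Tracy–Widom order $W^{-2/3}$. The analogous bound holds for every real symmetric matrix plus an independent random diagonal of bounded Fisher information. The optimal dependence on $r$ and the worst-case mean square of the increment remain open.

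## 1 Conventions on proof status

Every *Lemma*, *Proposition*, *Theorem* and *Corollary* below has a complete proof. The upper bounds use only integration by parts and standard matrix analysis. One result from random matrix theory is used, solely to show that the exponents are optimal, and it is stated in §3.6. What we do not prove is listed in §4, and nothing depends on it.

The starting point is [1], which obtains $\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2\asymp r/W^2$ for Gaussian data whose eigengap is proportional to the dimension. That rate is proposed as the noise level against which a change of subspace should be judged. We ask what noise level can be guaranteed when the spectrum, the tails and the dimension are all unknown.

The main idea is to integrate by parts against the rank-one projectors onto the vectors obtained by applying a resolvent to the observations (§3.1). The divergence of this field obeys a bound with a sharp leading constant, whatever the directions (§3.2). This gives a square-root law for the eigenvalues just below the $r$-th (§3.3), then the gap theorem (§3.4), and then the rate (§3.5). The two lower-bound examples are in §3.6. The results are collected and compared with earlier work in §5.

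## 2 Setup and assumptions

For observations $x_s\in\mathbb R^n$ let

$$\widehat\Sigma_t=\frac1W\sum_{s=t-W+1}^{t}x_sx_s^\top,\qquad \widehat P_t=P(\widehat\Sigma_t).$$

Here $P(A)$ projects onto the eigenvectors of the $\min(r,\operatorname{rank}A)$ largest eigenvalues of $A$. By Lemma 2.3, ties have probability zero under our assumptions. Eigenvalues are listed in decreasing order, $|\cdot|$ is the Euclidean norm, and matrices carry the Frobenius inner product. The letter $C$ denotes absolute constants. The Fisher information of an absolutely continuous density $p$ is $J(p)=\int (p')^2/p$.

**Assumption 2.1 (Static scale-mixture null).** We have $x_s=e^{g_s/2}y_s$, where the pairs $(g_s,y_s)\in\mathbb R\times\mathbb R^n$ are i.i.d. Given $y_s$, the variable $g_s$ has an absolutely continuous density $p_{y_s}$, and $J:=\mathbb E J(p_{y_s})<\infty$.

If $g_s$ is independent of $y_s$, then $J$ depends neither on $n$ nor on the law of $y_s$, which may be discrete, sparse or heavy-tailed. Log-normal volatility with $\operatorname{Var}g_s=v$ has $J=1/v$. A centered multivariate Student law with $\nu$ degrees of freedom has $J=\nu/2$ for every scatter matrix.

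Most of the work is done with the directions frozen.

**Assumption 2.2 (Fixed directions).** The $y_i$ are at most $W$ deterministic nonzero vectors, spanning a space $V$ of dimension $d\ge r$. The $g_i$ are independent, with absolutely continuous densities $p_i$ such that $\sum_iJ(p_i)\le WJ$. We regard $A=\sum_ie^{g_i}y_iy_i^\top$ as a positive definite operator on $V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

**Lemma 2.3 (Simple spectrum).** *For any fixed directions, and for Lebesgue-almost every $g$, the nonzero eigenvalues of $A$ are simple.*

*Proof.* The discriminant of $A$ on the span of the $y_i$ is a polynomial in the weights $e^{g_i}$. Choose a basis among the $y_i$, give its $k$-th member weight $\varepsilon^k$, and give the other vectors weight zero. By the min–max principle the $k$-th eigenvalue then has order $\varepsilon^k$ as $\varepsilon\to0$. So the polynomial does not vanish identically. □

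Write $\partial_i=\partial/\partial g_i$ and $\sigma_i=-p_i'(g_i)/p_i(g_i)$, so that $\mathbb E\sigma_i^2=J(p_i)$. For a family $\Psi=(\Psi_i)$ of matrix-valued functions of $g$, define the divergence

$$\mathcal D\Psi=\sum_i(\sigma_i\Psi_i-\partial_i\Psi_i).$$

The second identity below is a finite-dimensional version of the Skorokhod isometry (Nualart [2], §1.3).

**Lemma 2.4 (Integration by parts).** *Suppose that $\sqrt{p_i}\in C_c^\infty(\mathbb R)$ for all $i$, and that $F$ and the $\Psi_i$ are locally Lipschitz. Then*

$$\mathbb E\langle F,\mathcal D\Psi\rangle=\mathbb E\sum_i\langle\partial_iF,\Psi_i\rangle,\tag{2.1}$$

$$\mathbb E\|\mathcal D\Psi\|_F^2=\mathbb E\sum_i\big(\sigma_i^2\|\Psi_i\|_F^2-2\sigma_i\langle\Psi_i,\partial_i\Psi_i\rangle\big)+\mathbb E\sum_{i,j}\langle\partial_j\Psi_i,\partial_i\Psi_j\rangle.\tag{2.2}$$

*Proof.* The operator $\partial_i^*=\sigma_i-\partial_i$ is the adjoint of $\partial_i$, which gives (2.1). For $i\ne j$, the operators $\partial_i$ and $\partial_j^*$ commute. Hence for smooth $\Psi$,

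$$\mathbb E\langle\partial_i^*\Psi_i,\partial_j^*\Psi_j\rangle=\mathbb E\langle\partial_j\Psi_i,\partial_i\Psi_j\rangle .$$

Expanding the terms with $i=j$ gives (2.2). The Lipschitz case follows by mollification, since the derivatives converge boundedly and almost everywhere on the compact support. □

## 3 Results proved here

Assumption 2.2 is in force in §§3.1–3.4. We also assume there that $\sqrt{p_i}\in C_c^\infty(\mathbb R)$, until this restriction is removed in Theorem 3.7.

### 3.1 Normalized resolvent directions

Normalize by the random level $\lambda_r$:

$$H=A/\lambda_r=\sum_iz_iz_i^\top,\qquad z_i=e^{g_i/2}y_i/\sqrt{\lambda_r}.$$

Let $(\mu_a,u_a)$ be the eigenpairs of $H$, so that $\mu_r=1$. Put

$$P=P(H),\qquad z_{ia}=\langle z_i,u_a\rangle,\qquad \ell_i=z_{ir}^2,\qquad \gamma_a=(1-\mu_a)_+ .$$

Then $\sum_iz_{ia}^2=\mu_a$ and $\sum_i\ell_i=1$. Wherever the spectrum is simple, $\partial_j\log\lambda_r=\ell_j$, and so

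$$\partial_jH=z_jz_j^\top-\ell_jH,\qquad \partial_j\mu_a=z_{ja}^2-\ell_j\mu_a.\tag{3.1}$$

All derivatives below are taken at such points.

**Definition 3.1 (Soft counts and regularized resolvent).** For $0<\kappa\le1/2$ set

$$N_k=\sum_{a=1}^d\Big(\frac{\kappa}{\kappa+\gamma_a}\Big)^k,\qquad N=N(\kappa)=N_2 .$$

Define $R=\kappa\,\varphi(H)^{-1}$, where

$$\varphi(1+u)=\begin{cases}\kappa-u,&u\le0,\\ \kappa-u+u^2/\kappa,&0\le u\le\kappa,\\ u,&u\ge\kappa.\end{cases}$$

Finally set

$$w_i=Rz_i,\qquad h_i=|w_i|^2,\qquad h_i^+=w_i^\top PHw_i,\qquad \Phi_i=\frac{w_iw_i^\top}{h_i}.$$

We have $r\le N_4\le N_3\le N\le W$. The function $\varphi$ is $C^1$ with $|\varphi'|\le1$, and $N$, $R$ and $\Phi_i$ are locally Lipschitz in $g$. The eigenvalues $R_a$ of $R$ satisfy

$$R_a=\frac{\kappa}{\kappa+\gamma_a}\ \ (a\ge r),\qquad 0<R_a\le\frac43\ \text{ and }\ \mu_aR_a\le2\ \ (\text{all }a).\tag{3.2}$$

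Consequently

$$\sum_ih_i=\operatorname{tr}HR^2\le3N,\quad \sum_ih_i^+\le4r,\quad \operatorname{tr}H^2R^2\le N+4r,\quad w_i^\top Hw_i\le h_i+h_i^+.\tag{3.3}$$

**Lemma 3.2 (Derivatives).** *With $K=H\varphi'(H)R^2$ we have*

$$\kappa\,\partial_jR=w_jw_j^\top+E_j+\ell_jK,\tag{3.4}$$

*where*

$$\|E_j\|_F^2\le8h_jh_j^+,\qquad \|E_jH^{1/2}\|_F^2\le12h_jh_j^+,\qquad |Kz_i|\le2\sqrt{h_i},\qquad\|K\|_{\rm op}\le3 .$$

*Moreover, the numbers $c_j=\ell_j+\kappa|\partial_j\log N|$ satisfy $\sum_jc_j\le5$ and $c_j\le5h_j$.*

*Proof.* For a $C^1$ function $f$, write $f^{[1]}$ for its divided difference. By the Daleckii–Krein formula (Bhatia [3], §V.3), the derivative of $H\mapsto f(H)$ multiplies the $(a,b)$ entry in the eigenbasis by $f^{[1]}(\mu_a,\mu_b)$. With (3.1), this gives (3.4) with

$$(E_j)_{ab}=-\big(1+\varphi^{[1]}(\mu_a,\mu_b)\big)w_{ja}w_{jb}.$$

The coefficient has modulus at most $2$ and vanishes when $a,b>r$. Also $|Pw_j|^2\le\min(h_j,h_j^+)$. Therefore $\|E_j\|_F^2\le8|Pw_j|^2h_j\le8h_jh_j^+$, and

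$$\|E_jH^{1/2}\|_F^2\le4\big(|Pw_j|^2(h_j+h_j^+)+h_jh_j^+\big)\le12h_jh_j^+ .$$

The bounds on $K$ follow from (3.2). Finally, (3.1) gives $\kappa\,\partial_jN=2\sum_{a>r}R_a^3(z_{ja}^2-\ell_j\mu_a)$, so

$$c_j\le3\ell_j+\frac2N\sum_{a>r}R_a^2z_{ja}^2 .$$

The right side sums over $j$ to at most $5$. It is at most $5h_j$ because $\ell_j\le h_j$ and $N\ge1$. □

### 3.2 The divergence estimate

The coefficient $2$ in front of $N$ below determines all the exponents of $W$ in this paper.

**Proposition 3.3 (Divergence of the projector field).** *Let $0\le q\le1$ and $\Psi_i=N^q\Phi_i$. Then*

$$\kappa^2\,\mathbb E\|\mathcal D\Psi\|_F^2\le\mathbb E\Big[N^{2q}\Big(2N+C\sqrt{rN}+2\kappa^2\sum_i\sigma_i^2\Big)\Big].$$

*Proof.* We use (2.2). Since $\|\Psi_i\|_F=N^q$, we have $|\langle\Psi_i,\partial_i\Psi_i\rangle|\le N^{2q}c_i/\kappa$. The first sum in (2.2) is therefore at most $N^{2q}(2\sum_i\sigma_i^2+25\kappa^{-2})$. It remains to prove the pointwise bound

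$$\kappa^2N^{-2q}\sum_{i,j}\langle\partial_j\Psi_i,\partial_i\Psi_j\rangle\le2N+C\sqrt{rN}.\tag{3.5}$$

The matrix $\Phi_i$ projects onto the line through $Ry_i$, and $y_i$ is fixed. Hence $\partial_j\Phi_i=\mathcal L_i(\partial_jR)$, where

$$\mathcal L_i(M)=\frac{(I-\Phi_i)Mz_iw_i^\top+w_iz_i^\top M(I-\Phi_i)}{h_i},\qquad\|\mathcal L_i(M)\|_F^2\le\frac{2|Mz_i|^2}{h_i}.$$

By (3.4), $\kappa N^{-q}\partial_j\Psi_i=X_{ij}+Y_{ij}+Z_{ij}$ with

$$X_{ij}=\mathcal L_i(w_jw_j^\top),\qquad Y_{ij}=\mathcal L_i(E_j),\qquad Z_{ij}=\ell_j\mathcal L_i(K)+q\kappa(\partial_j\log N)\Phi_i .$$

Using $\langle w_j,z_i\rangle=\langle z_j,w_i\rangle$ and Lemma 3.2, we get

$$\|X_{ij}\|_F^2\le\frac{2h_j}{h_i}\langle z_j,w_i\rangle^2,\qquad\|Z_{ij}\|_F\le3c_j.\tag{3.6}$$

For arrays of matrices, introduce a symmetric bilinear form and a weighted norm:

$$S(U,U')=\sum_{i,j}\langle U_{ij},U'_{ji}\rangle,\qquad\|U\|_h^2=\sum_{i,j}\frac{h_i}{h_j}\|U_{ij}\|_F^2 .$$

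The weights of $(i,j)$ and $(j,i)$ are reciprocal, so $|S(U,U')|\le\|U\|_h\|U'\|_h$. The left side of (3.5) is $S(X+Y+Z,X+Y+Z)$. From (3.3), (3.6) and Lemma 3.2,

$$\begin{aligned}
\|X\|_h^2&\le2\sum_{i,j}\langle z_j,w_i\rangle^2=2\operatorname{tr}H^2R^2\le2N+8r,\\
\|Y\|_h^2&\le2\sum_jh_j^{-1}\|E_jH^{1/2}\|_F^2\le96r,\\
\|Z\|_h^2&\le9\sum_ih_i\sum_jc_j^2/h_j\le CN .
\end{aligned}$$

Since $r\le N$, these give

$$S(X+Y,X+Y)\le2N+C\sqrt{rN},\qquad|S(Y,Z)|\le C\sqrt{rN}.$$

The two remaining terms are bounded directly. First, $|S(Z,Z)|\le9(\sum_jc_j)^2\le225$. Second, (3.3), (3.6) and Cauchy–Schwarz give $\sum_j\|X_{ij}\|_F\le\sqrt{6N}\,(1+h_i^+/h_i)^{1/2}$. Hence

$$|S(X,Z)|\le3\sqrt{6N}\sum_ic_i\Big(1+\frac{h_i^+}{h_i}\Big)^{1/2}\le3\sqrt{30N}\Big(5+5\sum_ih_i^+\Big)^{1/2}\le C\sqrt{rN}.$$

This proves (3.5). □

### 3.3 A square-root law below the $r$-th eigenvalue

Set

$$\kappa_0=\frac1{2\sqrt{1+J}},\qquad\kappa_1=\kappa_0\Big(\frac rW\Big)^{2/3},\qquad m(\kappa)=W\Big(\frac\kappa{\kappa_0}\Big)^{3/2}=r\Big(\frac\kappa{\kappa_1}\Big)^{3/2}.$$

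**Proposition 3.4 (Moments of the soft count).** *For $p\in\{1,2,3\}$ and $\kappa_1\le\kappa\le\kappa_0$,*

$$\mathbb E\Big[N^{p-1}\sum_i\sigma_i^2\Big]\le CWJ\,m(\kappa)^{p-1},\tag{3.7}$$

$$(\mathbb EN^p)^{1/p}\le C\,m(\kappa).\tag{3.8}$$

*Proof.* We use induction on $p$, for all families satisfying Assumption 2.2 at once.

*Step 1: the score term.* For $p=1$, (3.7) is the assumption on the $p_i$. For $p>1$, let $N^{(i)}$ be the soft count of the family with $y_i$ deleted. If that family spans fewer than $r$ dimensions, then $N=r$, and we put $N^{(i)}=r$. Otherwise interlacing gives $\lambda_a\le\lambda^{(i)}_{a-1}$ and $\lambda_r\ge\lambda_r^{(i)}$, so $\gamma_a\ge\gamma^{(i)}_{a-1}$ for $2\le a\le d$.

In both cases $N\le1+N^{(i)}$, and $N^{(i)}$ is independent of $\sigma_i$. So (3.7) follows from (3.8) for $p-1$, applied to the smaller families.

*Step 2: an inequality between the soft counts.* Put $\nu=(\mathbb EN^p)^{1/p}\ge r$ and

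$$b=\frac{\mathbb E[N^{p-1}N_3]}{\nu^p},\qquad b_4=\frac{\mathbb E[N^{p-1}N_4]}{\nu^p},\qquad\epsilon=\kappa+\sqrt{\frac r\nu}+\frac{\kappa^2}{\nu^p}\,\mathbb E\Big[N^{p-1}\sum_i\sigma_i^2\Big].$$

Both $b$ and $b_4$ lie in $(0,1]$. We claim that

$$b_4\ge2b^2-C\epsilon.\tag{3.9}$$

Take $q=(p-1)/2$, $\Psi_i=N^q\Phi_i$ and $F=N^qR^2$. By (3.4),

$$\kappa N^{-2q}\langle\partial_iF,\Psi_i\rangle\ge2w_i^\top Rw_i-C\|E_i\|_F-Cc_i .$$

Here $\sum_i\|E_i\|_F\le C\sqrt{rN}$ by Lemma 3.2 and (3.3). Since $\gamma_aR_a\le\kappa$, we also have $\sum_iw_i^\top Rw_i=\operatorname{tr}HR^3\ge N_3-r-\kappa N$. Thus

$$\kappa\sum_i\langle\partial_iF,\Psi_i\rangle\ge N^{p-1}\big(2N_3-2\kappa N-C\sqrt{rN}\big),\qquad\|F\|_F^2\le N^{p-1}(N_4+Cr).$$

By Hölder's inequality, $\mathbb E[N^{p-1}\sqrt{rN}]\le\nu^p\sqrt{r/\nu}$. Now (2.1), Cauchy–Schwarz and Proposition 3.3 yield

$$(2b-C\epsilon)_+^2\le(b_4+C\epsilon)(2+C\epsilon).$$

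This gives (3.9) when $\epsilon\le1$, and (3.9) is trivial otherwise.

*Step 3: a differential inequality.* Primes now denote derivatives in $\kappa$. From $\kappa N_k'=k(N_k-N_{k+1})$ we obtain $\kappa(\log\nu)'=2(1-b)$ and

$$\kappa b'=2(p-1)\Big(b-\frac{\mathbb E[N^{p-2}N_3^2]}{\nu^p}\Big)+3b-3b_4-2pb(1-b).$$

The fraction is at least $b^2$ by Cauchy–Schwarz. Using (3.9),

$$\kappa b'\le b+2b^2-3b_4\le b-4b^2+C\epsilon\le\tfrac14-b+C\epsilon,$$

where the last step is $(2b-\frac12)^2\ge0$. Therefore

$$\kappa(\log\nu)'\ge\tfrac32+2\kappa b'-C\epsilon.\tag{3.10}$$

*Step 4: integration.* Suppose that $\nu(\kappa)>m(\kappa)$. Since $\nu(\kappa_0)\le W=m(\kappa_0)$, there is a first $\bar\kappa\in(\kappa,\kappa_0]$ with $\nu(\bar\kappa)=m(\bar\kappa)$. For $u\in[\kappa,\bar\kappa]$ we have $\nu(u)\ge m(u)$. Then (3.7) and $J\le\kappa_0^{-2}$ give

$$\epsilon(u)\le(\kappa_1/u)^{3/4}+C(u/\kappa_0)^{1/2}.$$

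Hence $\int_\kappa^{\bar\kappa}\epsilon(u)\,du/u\le C$. Integrating (3.10) against $du/u$, and using $0<b\le1$, we get

$$\nu(\kappa)\le C(\kappa/\bar\kappa)^{3/2}\nu(\bar\kappa)=C\,m(\kappa).\qquad\square$$

**Remark 3.5 (Consistency check on the constant).** Without its error terms, (3.9) reads $2N_3^2\le N_2N_4$. For a continuous density of eigenvalues proportional to $\gamma^\alpha$, with $|\alpha|<1$, beta integrals give $N_3/N_2=(1-\alpha)/2$ and $N_4/N_3=(2-\alpha)/3$. The inequality then says exactly that $\alpha\ge1/2$. A square-root edge is the case of equality.

### 3.4 The gap theorem

Let $\mathcal N(\delta)=\#\{a:\ r<a\le d,\ \gamma_a\le\delta\}$. This counts the eigenvalues after $\lambda_r$ that lie within relative distance $\delta$ of it.

**Proposition 3.6 (Below the typical spacing).** *For $0<\delta\le\kappa_1$ we have $\mathbb E\,\mathcal N(\delta)^2\le Cr^2\delta/\kappa_1$.*

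*Proof.* Take $\kappa=\kappa_1$, $\Psi_i=N\Phi_i$ and $F=f(H)$, where

$$f(x)=1+\frac{x-1}{\delta+|x-1|}.$$

The function $f$ is $C^1$ and increasing, with values in $(0,2)$. For $a\ge r$ we have $f(\mu_a)=\delta/(\delta+\gamma_a)\le R_a$, so $\|F\|_F^2\le4N$. By (3.1) and the Daleckii–Krein formula,

$$h_i\langle\partial_iF,\Phi_i\rangle=\sum_{a,b}f^{[1]}(\mu_a,\mu_b)R_aR_bz_{ia}^2z_{ib}^2-\ell_i\sum_a\mu_af'(\mu_a)R_a^2z_{ia}^2 .$$

The negative sum comes from the motion of $\lambda_r$. We combine it with those terms of the double sum in which $a=r$ or $b=r$. Since $z_{ir}^2=\ell_i$ and $\mu_r=R_r=1$, the terms containing $\ell_i^2$ cancel, and what remains is

$$\ell_i\sum_{a\ne r}R_az_{ia}^2\big(2f^{[1]}(\mu_a,1)-\mu_aR_af'(\mu_a)\big).$$

This is nonnegative, because $\mu_aR_a\le2$ and $f^{[1]}(x,1)=(\delta+|x-1|)^{-1}\ge f'(x)$.

All other terms of the double sum are nonnegative too. Let $\mathcal B$ be the index set counted by $\mathcal N(\delta)$. For $a,b\in\mathcal B$ we have $f^{[1]}(\mu_a,\mu_b)\ge1/(4\delta)$, $R_a\ge1/2$ and $\mu_a\ge1/2$. Cauchy–Schwarz and (3.3) then give

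$$\sum_i\langle\partial_iF,\Psi_i\rangle\ge\frac N{16\delta}\sum_i\frac{(\sum_{a\in\mathcal B}z_{ia}^2)^2}{h_i}\ge\frac{N(\sum_{a\in\mathcal B}\mu_a)^2}{16\delta\sum_ih_i}\ge\frac{\mathcal N(\delta)^2}{192\,\delta}.$$

Now $m(\kappa_1)=r$ and $\kappa_1^2WJ\le r$. So Propositions 3.3 and 3.4 give $\mathbb E\|F\|_F^2\le Cr$ and $\mathbb E\|\mathcal D\Psi\|_F^2\le Cr^3/\kappa_1^2$. The claim follows from (2.1) and Cauchy–Schwarz. □

From here on write

$$L=r^{4/3}\sqrt{1+J}\;W^{2/3}.$$

**Theorem 3.7 (Gap bound for arbitrary directions).** *Under Assumption 2.2 alone, for every $\delta>0$,*

$$\mathbb E\,\mathcal N(\delta)\le C\big(L\delta+W(1+J)^{3/4}\delta^{3/2}\big).\tag{3.11}$$

*In particular, with $\lambda_{r+1}=0$ if $d=r$,*

$$\mathbb P\big(\lambda_r-\lambda_{r+1}\le\delta\lambda_r\big)\le CL\delta.\tag{3.12}$$

*Proof.* First suppose that $\sqrt{p_i}\in C_c^\infty$. For $\delta\le\kappa_1$, use Proposition 3.6 and $r^2/\kappa_1=2L$. For $\kappa_1\le\delta\le\kappa_0$, use $\mathcal N(\delta)\le4N(\delta)$ and (3.8). For $\delta\ge\kappa_0$, use $\mathcal N(\delta)\le W$.

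In general $\sqrt{p_i}$ belongs to the Sobolev space $H^1(\mathbb R)$, and $J(p_i)=4\|(\sqrt{p_i})'\|_2^2$. Approximate it in $H^1$ by $C_c^\infty$ functions of unit $L^2$ norm. The Fisher informations converge, and the laws converge in total variation. Since $\mathcal N(\delta)$ is bounded, (3.11) passes to the limit.

The second term in (3.11) is at most $C(L\delta)^{3/2}$. This gives (3.12) when $L\delta<1$, and (3.12) is trivial otherwise. □

**Corollary 3.8 (Random diagonal perturbations).** *Let $B$ be any real symmetric $W\times W$ matrix. Let $D=\operatorname{diag}(g_1,\dots,g_W)$, where the $g_i$ are independent with absolutely continuous densities of average Fisher information at most $J$. For $r<W$ and $\delta>0$, the eigenvalues $\beta_a$ of $B+D$ satisfy*

$$\mathbb E\,\#\{a>r:\beta_r-\beta_a<\delta\}\le C\big(r^{4/3}\sqrt J\,W^{2/3}\delta+WJ^{3/4}\delta^{3/2}\big).$$

*In particular, $\mathbb P(\beta_r-\beta_{r+1}<\delta)\le Cr^{4/3}\sqrt J\,W^{2/3}\delta$.*

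*Proof.* For small $\varepsilon>0$, choose vectors $y_i$ with Gram matrix $I+\varepsilon B$. Give them the log-scales $\varepsilon g_i$, whose average Fisher information is at most $J/\varepsilon^2$. The eigenvalues of $A$ are then those of

$$e^{\varepsilon D/2}(I+\varepsilon B)e^{\varepsilon D/2}=I+\varepsilon(B+D)+O(\varepsilon^2).$$

So $\gamma_a/\varepsilon\to\beta_r-\beta_a$ for $a>r$ and every $g$. Apply Theorem 3.7 at $\varepsilon\delta$, let $\varepsilon\to0$, and use Fatou's lemma. □

### 3.5 From gaps to projector increments

Define $\Lambda=1+\big(\sum_{a=r+1}^d\gamma_a^{-2}\big)^{1/2}$, with $\Lambda=1$ if $d\le r$.

**Lemma 3.9 (Tail of the inverse gaps).** *Under Assumption 2.2, $\mathbb P(\Lambda\ge u)\le CL/u$ for all $u>0$.*

*Proof.* Let $u\ge L$. Splitting into dyadic intervals and using (3.11),

$$\mathbb E\sum_{a>r:\ \gamma_a>1/u}\gamma_a^{-2}\le C\sum_{\delta=2^k/u,\ k\ge1}\frac{L\delta+(L\delta)^{3/2}}{\delta^2}\le C\big(Lu+L^{3/2}u^{1/2}\big)\le CLu .$$

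Markov's inequality and (3.12) with $\delta=1/u$ give $\mathbb P(\Lambda\ge1+u)\le CL/u$. Since $L\ge1$, the claim follows after enlarging $C$. □

**Lemma 3.10 (Total effect of deletions).** *Let $A=\sum_{i=1}^Wx_ix_i^\top$ be deterministic, with simple nonzero eigenvalues. Then*

$$\sum_{i=1}^W\|P(A)-P(A-x_ix_i^\top)\|_F\le20\,r^{3/2}\Lambda .$$

*Proof.* Let $d=\operatorname{rank}A$. If $d<r$, a term is nonzero only when $x_i$ lies outside the span of the others. There are at most $d$ such terms, each equal to $1$.

Now let $d\ge r$ and use the normalization of §3.1. Put $Q=I-P$ and $\gamma=\gamma_{r+1}$, with $\gamma=1$ if $d=r$. Then $1/\gamma\le\Lambda$. Define

$$\theta_i=\sum_{a\le r}\frac{z_{ia}^2}{\mu_a},\qquad\eta_i=\sum_{a>r}\frac{z_{ia}^2}{\gamma_a^2},\qquad\text{so that}\qquad\sum_i\theta_i=r,\quad\sum_i\eta_i\le\Lambda^2 .$$

At most $4r\Lambda$ indices have $\theta_i>\gamma/4$, and each contributes at most $\sqrt{2r}$. Fix any other index, drop it from the notation, and put $H'=H-zz^\top$ and $P'=P(H')$. We show that

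$$\|P-P'\|_F^2\le192\,\theta\eta.\tag{3.13}$$

By Cauchy–Schwarz these indices then contribute at most $14\sqrt r\,\Lambda$ in total, which proves the lemma.

Let $\bar\mu=1-\gamma/2$. For $a\le r$ we have $\mu_a-\bar\mu\ge\mu_a\gamma/2$, so $\sum_{a\le r}z_a^2/(\mu_a-\bar\mu)\le1/2$. Hence $H'-\bar\mu I$ is positive definite as a form on the range of $P$. So $H'$ has $r$ eigenvalues above $\bar\mu$, while its other eigenvalues are at most $1-\gamma$.

Let $(\mu',u')$ be one of its top $r$ eigenpairs. Projecting the eigenvalue equation by $Q$ gives

$$Qu'=-\langle z,u'\rangle(\mu'-H)^{-1}Qz,$$

where the inverse is taken on the range of $Q$ and is positive there. Pairing with $z$ gives

$$\langle z,u'\rangle\big(1+z^\top Q(\mu'-H)^{-1}Qz\big)=\langle Pz,u'\rangle,$$

so $|\langle z,u'\rangle|\le|\langle Pz,u'\rangle|$. For $a>r$ we have $\mu'-\mu_a\ge\mu'(1-\mu_a/\bar\mu)\ge\mu'\gamma_a/2$. Since $\mu'\ge1/2$,

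$$|Qu'|^2\le\frac{4\eta\langle Pz,u'\rangle^2}{\mu'^2}\le\frac{24\eta\langle Pz,u'\rangle^2}{1+\mu'} .$$

Summing over these eigenpairs,

$$\|QP'\|_F^2\le24\eta\,(Pz)^\top(I+H')^{-1}Pz .$$

Since $zz^\top\preceq H$, we have $z^\top H^{-1}z\le1$. Also $1+\mu_a\ge2\mu_a$ for $a>r$. Hence $z^\top(I+H)^{-1}z\le\theta+1/2\le3/4$, which implies $I+H'\succeq(I+H)/4$. It follows that $\|QP'\|_F^2\le96\,\theta\eta$. The two projectors have equal rank, so $\|P-P'\|_F^2=2\|QP'\|_F^2$, and (3.13) follows. □

**Theorem 3.11 (Leave-one-out and adjacent-window rate).** *Assume Assumption 2.1, let $W\ge2$, and put $\rho=r^3\sqrt{1+J}\,W^{-1/3}$. Let $\Delta$ be either of*

$$\big\|\widehat P_t-P(\widehat\Sigma_t-W^{-1}x_tx_t^\top)\big\|_F,\qquad\big\|\widehat P_t-\widehat P_{t-1}\big\|_F .$$

*Then*

$$\mathbb P(\Delta\ge s\rho)\le\frac{C\log s}{s}\quad(s\ge2),\qquad\mathbb E\Delta\le C\rho\log W .$$

*Proof.* Let $A=W\widehat\Sigma_t$. Condition on the $y_s$ in the window and discard the zero vectors. Either $\Lambda=1$, or Lemma 3.9 applies with $J$ replaced by the window average of $J(p_{y_s})$. By Jensen's inequality, $\mathbb P(\Lambda\ge u)\le CL/u$ holds unconditionally. Hence

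$$\mathbb E\min(\Lambda,u)\le CL\big(1+\log_+(u/L)\big).$$

Let $\Delta$ be the first quantity. The $W$ deletions are exchangeable, and $r^{3/2}L/W\le\rho$. So for $s\ge1$, Lemma 3.10 gives

$$\mathbb P(\Delta\ge s\rho)\le\mathbb E\min\Big(1,\frac{20\Lambda}{sL}\Big)\le\frac{C(1+\log s)}s,$$

$$\mathbb E\Delta\le\mathbb E\min\Big(\sqrt{2r},\frac{20r^{3/2}\Lambda}W\Big)\le\frac{20r^{3/2}}W\,\mathbb E\min(\Lambda,W)\le C\rho\log W .$$

Each of two adjacent windows becomes their overlap after one deletion. The bounds for the second quantity follow from the triangle inequality. □

### 3.6 Optimality of the exponents and necessity of an assumption

We use one consequence of edge universality for sample covariance matrices with general population (Lee and Schnelli [4]; Knowles and Yin [5]). Let $M\to\infty$ with $n/M\to1/16$. Let $\tau_1,\dots,\tau_M\in[1,2]$ be deterministic with a limiting empirical law, and let the $y_i$ be i.i.d. $N(0,I_n)$. Then the two largest eigenvalues of $\sum_i\tau_iy_iy_i^\top$ satisfy

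$$\lambda_1-\lambda_2=O_{\mathbb P}(M^{1/3}).\tag{3.14}$$

Indeed, up to normalization, the nonzero spectrum is that of a sample covariance with population $\operatorname{diag}(\tau)$ and $n$ samples. Its top eigenvalues have joint Tracy–Widom–Airy fluctuations if $\limsup\xi\max_i\tau_i<1$, where $\xi\in(0,1/\max_i\tau_i)$ solves $\sum_i(\tau_i\xi/(1-\tau_i\xi))^2=n$. This condition holds because $\xi\le\sqrt{n/M}\to1/4$.

**Proposition 3.12 (The exponents $2/3$ and $1/3$ are attained).** *Let $r=1$, $n=\lfloor W/16\rfloor$ and $y_s\sim N(0,I_n)$. Let $g_s$ be independent of $y_s$, with a fixed density of finite Fisher information supported in $[0,\log2]$. Then the relative top gap of $\widehat\Sigma_t$ is $O_{\mathbb P}(W^{-2/3})$. Moreover, for some $c>0$ and all large $W$,*

$$\mathbb P\big(\|\widehat P_t-\widehat P_{t-1}\|_F\ge cW^{-1/3}\big)\ge c .$$

*Proof.* With probability tending to one, $\lambda_1(\widehat\Sigma_t)\ge\operatorname{tr}\widehat\Sigma_t/n\ge1/2$. The first claim follows from (3.14), applied conditionally on the scales.

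Let $B$ be the sum of $x_sx_s^\top$ over the overlap. Let $u_1,u_2$ be its top eigenvectors and $\Gamma$ its top gap, and put $\alpha_a=\langle x_t,u_a\rangle$. By (3.14), for a suitable constant $C_1$ the event

$$\Gamma\le C_1W^{1/3},\qquad1\le|\alpha_1|,|\alpha_2|\le2$$

has probability bounded below. The top eigenpair $(\lambda,v)$ of $B+x_tx_t^\top$ satisfies $v\propto(\lambda-B)^{-1}x_t$ and $\lambda-\lambda_1(B)\ge\alpha_1^2$. On this event, therefore,

$$\frac{|\langle v,u_2\rangle|}{|\langle v,u_1\rangle|}\ge\frac{|\alpha_1\alpha_2|}{\alpha_1^2+\Gamma}\ge\frac1{4+C_1W^{1/3}} .$$

By Theorem 3.11, $\langle v,u_1\rangle^2\to1$ in probability. So $T=u_1^\top\widehat P_tu_2$ satisfies $|T|\ge cW^{-1/3}$ with probability bounded below.

We now use the conditional exchangeability of [1, Proposition 3.1]. Given the overlap, $T'=u_1^\top\widehat P_{t-1}u_2$ is independent of $T$. It is also symmetric, as one sees by reflecting $x_{t-W}$ in $u_2^\perp$. With conditional probability at least $1/2$ we thus have $\|\widehat P_t-\widehat P_{t-1}\|_F\ge|T-T'|\ge|T|$. □

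**Proposition 3.13 (Independence alone gives no stability).** *There is $c>0$ such that, for every large $W$, some finitely supported law on $\mathbb R^{W+1}$ has the following property. For i.i.d. observations and $r=1$, with probability at least $c$ both windows have a simple top eigenvalue and $\|\widehat P_t-\widehat P_{t-1}\|_F\ge1$.*

*Proof.* Let $e_0,\dots,e_W$ be orthonormal. Fix a transcendental number $\omega\in(W/2,W/2+1)$. For a small $\varepsilon>0$, put

$$b_a=\varepsilon^a,\qquad v=e_0+\omega^{-1}\sum_{a=1}^W\sqrt{b_a}\,e_a .$$

An observation equals $v$ with probability $1/2$. It equals the rare vector $\sqrt{\omega-b_a}\,e_a$ with probability $3W^{-3/2}$, for each $1\le a\le W$. Otherwise it is zero.

Let $k_0$ be the number of copies of $v$ in the overlap, and let $\mathcal S=\{a_1<a_2<\cdots\}$ be the set of rare indices seen there. Consider the event that no rare index repeats in the overlap and

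$$|\mathcal S|\ge2\sqrt W,\qquad2\le\omega-k_0\le\sqrt W,\qquad x_t=v,\qquad x_{t-W}=0 .$$

The number of rare draws is $(3+o_{\mathbb P}(1))\sqrt W$, and $(k_0-W/2)/\sqrt W$ is asymptotically $N(0,1/4)$. Given these counts, the rare indices are distinct with probability tending to $e^{-9/2}$. So the event has probability at least some $c>0$, which does not depend on $\varepsilon$.

On this event the two unnormalized covariances are $D+kvv^\top$ with $k\in\{k_0,k_0+1\}$, where $D=\sum_{a\in\mathcal S}(\omega-b_a)e_ae_a^\top$. The top eigenvalue is simple. It is the unique $\lambda>\lambda_1(D)$ with

$$\omega^2v^\top(\lambda-D)^{-1}v=\omega+\zeta_k,\qquad\zeta_k=\frac{\omega(\omega-k)}k.\tag{3.15}$$

The number $\zeta_k$ lies in $(1,2\sqrt W)$ and is not an integer. Let $j=\lceil\zeta_k\rceil\le|\mathcal S|$, and substitute $\lambda=\omega+\vartheta b_{a_j}$ with $\vartheta>0$. As $\varepsilon\to0$, the left side of (3.15) tends to

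$$\omega+(j-1)+\frac1{1+\vartheta}.$$

By monotonicity, the value of $\vartheta$ at the root tends to a limit in $(0,\infty)$.

For $a\in\mathcal S$, the $e_a$ coordinate of the eigenvector $(\lambda-D)^{-1}v$ is $\omega^{-1}\sqrt{b_a}/(\vartheta b_{a_j}+b_a)$. This has order $b_{a_j}^{-1/2}$ for $a=a_j$ and smaller order for every other $a$. The coordinates outside $\mathcal S$ stay bounded. So the top projector tends to $e_{a_j}e_{a_j}^\top$.

Finally, $\zeta_{k_0}-\zeta_{k_0+1}=\omega^2/(k_0(k_0+1))>1$. The two windows therefore have different values of $j$, and the increment tends to $\sqrt2$. For fixed $W$ there are finitely many configurations, so one $\varepsilon$ serves for all of them. □

## 4 Questions left open

**The mean square.** For $r=1$ and fixed $J$, Theorem 3.11 gives $\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F^2=O(W^{-1/3}\log W)$. The worst case is at least of order $W^{-1/2}$. To see this, take $y_s$ uniform on $\{e_1,e_2\}$ and $g_s$ as in Proposition 3.12. By the local limit theorem, the two diagonal entries of the overlap sum differ by less than $1$ with probability of order $W^{-1/2}$. The top eigenvector then switches whenever the entering and leaving directions differ. We do not determine the exponent of the mean square.

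**Dependence on $r$ and $J$.** We do not claim that the powers of $r$ and $J$ are optimal. A Gaussian law of rank $n$ satisfies Assumption 2.1 through its polar decomposition, with $J=n/2$. For exactly Gaussian data our bound therefore depends on the dimension.

## 5 Combined statement

**Theorem 5.1 (Adjacent-window increment without an eigengap).** *Under Assumption 2.1, for every dimension $n$, rank $r$, width $W\ge2$ and $s\ge2$,*

$$\mathbb P\Big(\|\widehat P_t-\widehat P_{t-1}\|_F\ge s\,r^3\sqrt{1+J}\;W^{-1/3}\Big)\le\frac{C\log s}s,$$

*and*

$$\mathbb E\|\widehat P_t-\widehat P_{t-1}\|_F\le Cr^3\sqrt{1+J}\;W^{-1/3}\log W .$$

*The exponent $1/3$ cannot be increased, even for $r=1$ and a fixed finite $J$. Over all i.i.d. laws in dimension $W+1$, without Assumption 2.1, the increment does not tend to zero uniformly in probability.*

*Proof.* Combine Theorem 3.11 with Propositions 3.12 and 3.13. □

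**Remark 5.2 (Earlier work on projectors).** The rate in [1] and the single-sample theory of Koltchinskii and Lounici [6] rest on a population eigengap. So do the perturbative calculations of Allez and Bouchaud [7] for eigenvector dynamics. Koman [8] derives a first-order null for overlapping windows, including elliptical data, in fixed dimension with simple population eigenvalues. The distribution-free band in [8] becomes trivial once the estimation error is comparable to the gap.

Without a population gap, resampling of eigenvectors has been studied for Wigner matrices and their generalizations by Bordenave, Lugosi and Zhivotovskiy [9] and by Zhu and Kunisky [10]. Wang [11] treats data matrices with independent entries. Theorem 5.1 supplies a null level that needs neither a gap nor any structure among the coordinates.

**Remark 5.3 (Earlier work on gaps).** Gap estimates for matrices built from independent entries were given by Nguyen, Tao and Vu [12] and by Christoffersen, Luh, O'Rourke and Shearer [13]. The closest results that are uniform in a base matrix are those of Wegner [14] and Minami [15] for diagonal noise. Aizenman, Peled, Schenker, Shamis and Sodin [16] proved analogues for Gaussian matrix noise. These uniform estimates treat all energies alike and are compatible with a top gap of order $1/W$. That is the scale on which one observation moves the eigenvalues, so they do not yield stability.

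Theorem 3.7 and Corollary 3.8 raise this scale to $W^{-2/3}$ for fixed rank and bounded Fisher information. For free convolution with a semicircle law, regularity bounds that are uniform in the initial measure are due to Biane [17]. We know of no earlier finite-size bound at the Tracy–Widom scale that holds for arbitrary directions with only one random scalar per observation.
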